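\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\usepackage{fullpage, parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
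\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{How many ridge functions does ridgeBART need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridgeBART model is a sum of $M$ regression trees whose leaves each output $D$ ridge functions.
Its contraction theory lets the number of ridge functions grow as a power of the sample size, whereas its recommended settings are $M=50$ and $D=1.$
We study how small $MD$ can be in Gaussian regression with a fixed number $p$ of covariates and independent Gaussian outer weights.
Let $N$ be the number of Taylor coefficients of an anisotropic H\"older class.
For cosine, tanh and sigmoid activations with $MD<N/(p+2),$ we construct a function in the class at which, on grid designs, the posterior misses the minimax rate by a power of $n.$
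This holds for every prior on the trees and inner weights.
Conversely, under the usual priors, $MD\geq N$ gives the minimax rate up to a logarithmic factor.
For isotropic classes we determine the required budget within a factor of four, in every dimension and at every smoothness.
In two cases the threshold is exact: ReLU ensembles with $MD\geq2$ are nearly minimax precisely up to smoothness $2,$ and univariate cosine ensembles precisely up to smoothness $2MD.$
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation: One ridge function per leaf}

Bayesian Additive Regression Trees \citep[BART;][]{Chipman2010} represents a regression function as a sum of step functions.
To obtain smoother fits, \citet{Yee2024} introduced ridgeBART, in which every leaf outputs a neural network with $D$ hidden units.
They state a contraction theorem for H\"older classes of arbitrary smoothness.
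Its assumption (A3) requires the number of ridge functions to grow as a power of $n,$ with an exponent that depends on the unknown smoothness.
Their experiments, however, use $M=50$ trees and $D=1,$ and a small $D$ is what makes their sampler fast.
It is therefore natural to ask how far (A3) can be weakened.

At any one point, an ensemble evaluates $MD$ ridge functions, which have $(p+2)MD$ parameters between them.
One might guess that the model fails once a Taylor polynomial has more coefficients than that.
Three things stand between this guess and a proof.
First, the trees need not share a partition.
If $p$ trees each cut a different axis into $L$ pieces, they create $L^p$ cells with only $pL$ leaves, and they approximate additive functions at the one-dimensional rate.
An argument that examines one cell at a time thus gives far too weak a bound.
Second, the weights are unbounded, and cosines of unbounded frequency have infinite VC dimension.
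Third, a lower bound on approximation error does not by itself constrain the posterior, which might compensate by growing larger trees.

\subsection{Our Contribution}

We prove that the guess is right on grid designs, and that it is nearly sharp.
For the isotropic H\"older class of order $\alpha,$ the number of Taylor coefficients is $N=\binom{\lceil\alpha\rceil-1+p}{p}.$
Take the cosine, tanh or sigmoid activation and independent Gaussian outer weights, and fix $M,D$ and $p.$
\begin{itemize}
\item If $MD<N/(p+2),$ then at some fixed function in the class the posterior is polynomially slower than the minimax rate. No prior on the trees or inner weights repairs this (Theorem~\ref{thm:lower}).
\item If $MD\geq2\lceil N/(p+1)\rceil,$ then under the usual priors the posterior attains the minimax rate up to a logarithm (Theorem~\ref{thm:upper}). A larger constant is used in the exceptional cases listed after Equation~\eqref{eq:AH}.
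\end{itemize}
Both theorems have anisotropic versions, and they yield the exact threshold for ReLU leaves.
The power of $n$ that we prove is lost just past the threshold is very small.
Theorem~\ref{thm:floor} gives explicit losses at higher smoothness, together with the exact threshold for cosine leaves when $p=1.$

Section~\ref{sec:review} recalls the model and earlier work, and Section~\ref{sec:theory} states our results.
We apply them to the recommended settings in Section~\ref{sec:defaults} and describe their limitations in Section~\ref{sec:discussion}.
All proofs are in Appendix~\ref{sec:proofs}.

\section{A review of ridgeBART and related theory}
\label{sec:review}

\subsection{The ridgeBART model}

We observe $y_i=f_0(\bx_i)+\sigma_0\varepsilon_i$ at fixed points $\bx_1,\ldots,\bx_n\in[0,1]^p,$ where $\sigma_0>0$ and the $\varepsilon_i$ are independent standard normals.
As in the theory of \citet{Yee2024}, the same covariates enter the decision rules and the leaves.
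The model is $y_i\sim\mathcal{N}(f(\bx_i),\sigma^2)$ with
\[
f(\bx)=\sum_{m=1}^M\ \sum_{\text{leaves }\ell\text{ of tree }m}\ind_{B_\ell}(\bx)\sum_{d=1}^D\beta_{\ell,d}\,\varphi(\bomega_{\ell,d}^\top\bx+b_{\ell,d}).
\]
The axis-parallel boxes $B_\ell$ of each tree partition the cube.
The $\beta$'s are the \emph{outer weights}, and the $\bomega$'s and $b$'s are the \emph{inner weights}.
We consider the four activations that \citet{Yee2024} name: the ReLU $\max\{0,t\}$ and the three \emph{smooth activations} $\cos t,$ $\tanh t$ and $(1+e^{-t})^{-1}.$

\subsection{Earlier work}

\textbf{Upper bounds.}
\citet{RockovaPas2020} and \citet{RockovaSaha2019} obtained nearly minimax rates for constant leaves and smoothness at most one, and \citet{Jeong2023} extended these to piecewise anisotropic classes.
\citet{Linero2018} reached higher smoothness with soft decision rules.
\citet{McCartan2026} studied constant leaves as the number of trees diverges.

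\textbf{Lower bounds.}
\citet{Tan2022} proved lower bounds for single leaf-averaging trees.
The closest posterior result we know is due to \citet{Heo2026}, who treat axis-aligned BART with constant leaves, a fixed number of trees and a particular branching prior.
We know of no earlier posterior lower bound for ensembles with ridge function leaves.

\textbf{Networks of fixed size.}
\citet{Yarotsky2023} showed that the values of a fixed-size shallow network along an arithmetic progression satisfy a polynomial identity, however large its weights are.
He also showed that the polynomials that are limits of sums of $K$ sine waves are those of degree below $2K.$
Our lower bound starts from the first idea.
The main new step is to find an identity that survives the overlay of many partitions at the scale relevant to the minimax rate.
For the upper bound, reproducing polynomials with ridge functions is classical \citep{Mhaskar1996}.
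\citet{Kileel2019} connected network width to the Alexander--Hirschowitz theorem, and we borrow a doubling argument from \citet{Blekherman2015}.

\section{Theoretical Results}
\label{sec:theory}

\textbf{Setting and notation.}
Throughout, $p,M,D,$ the function class and all hyperparameters are fixed, and $K=MD.$
We write $\lVert g\rVert_n^2=n^{-1}\sum_ig(\bx_i)^2$ and use $\lvert\cdot\rvert$ for the Euclidean norm.
For $\balpha\in(0,\infty)^p$ with harmonic mean $\bar\alpha$ and largest entry $\alpha_{\max},$ put
\[
s=\bar\alpha/p=\Big(\sum_j\alpha_j^{-1}\Big)^{-1},\qquad \epsilon_n=n^{-s/(2s+1)}=n^{-\bar\alpha/(2\bar\alpha+p)}.
\]
This is the minimax rate for the following class \citep[see, e.g.,][]{Hoffmann2002}.

\begin{definition}[H\"older classes]
For a box $\Psi$ and $\lambda>0,$ the class $\calH^{\balpha}_\lambda(\Psi)$ consists of the continuous functions with the following property for each $j.$
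Along every line in direction $j,$ the derivatives of orders $0,\ldots,\lfloor\alpha_j\rfloor$ are bounded by $\lambda,$ and the last is H\"older with exponent $\alpha_j-\lfloor\alpha_j\rfloor$ and constant $\lambda.$
We omit $\Psi$ when it is $[0,1]^p.$
Given a partition of the cube into boxes $\Psi_1,\ldots,\Psi_R$ and vectors $\balpha_1,\ldots,\balpha_R$ with a common harmonic mean, a continuous function is \emph{piecewise H\"older} if its restriction to each $\Psi_r$ lies in $\calH_\lambda^{\balpha_r}(\Psi_r).$
\end{definition}

\begin{definition}[Taylor coefficients]
For $\ba\in\{0,1,\ldots\}^p,$ let $\langle\ba\rangle=\sum_ja_j/\alpha_j.$ Set
\[
\calA=\{\ba:\langle\ba\rangle<1\},\qquad N(\balpha)=\#\calA,\qquad\calP_{\calA}=\operatorname{span}\{\bx^{\ba}:\ba\in\calA\}.
\]
Let $W(\balpha)$ be the size of the smallest subset of $\R^p$ on which no non-zero member of $\calP_{\calA}$ vanishes together with its gradient.
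\end{definition}

In the isotropic case, $\calP_{\calA}$ is the space of polynomials of degree at most $k=\lceil\alpha\rceil-1.$
The theorem of \citet{AH1995} then gives
\begin{equation}
\label{eq:AH}
W=\lceil N/(p+1)\rceil,
\end{equation}
except that $W=p+1$ when $k=2,$ and $W$ is one larger than \eqref{eq:AH} when $(p,k)$ is $(2,4),$ $(3,4),$ $(4,3)$ or $(4,4).$
That theorem concerns general complex points, which may be taken real because $\R^p$ is Zariski dense.

A \emph{grid design} is a set $\prod_j\{0,1/m_j,\ldots,1-1/m_j\}.$
We write $\calX_J$ for the grid with $m_j=2^{\lceil J/\alpha_j\rceil},$ so that $n\asymp2^{J/s}.$
In the isotropic case this is an ordinary dyadic grid.

\subsection{Too few ridge functions}

Let $\calF_L$ be the set of sums of at most $L$ terms $\beta\ind_B(\bx)\varphi(\bomega^\top\bx+b),$ with arbitrary real weights and axis-parallel boxes $B,$ such that each point lies in the boxes of at most $K$ terms.
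This set contains every ensemble with at most $L/D$ leaves.
Define
\[
E_n(f_0,L)=\inf_{g\in\calF_L}\lVert f_0-g\rVert_n.
\]
The minimax rate corresponds to approximation at order $L^{-s}.$
Our main lemma rules this order out under either of two conditions:
\begin{itemize}
\item[(L1)] $\varphi$ is a smooth activation and $(p+2)MD<N(\balpha).$
\item[(L2)] $\varphi$ is the ReLU and $\alpha_{\max}>2.$
\end{itemize}

\begin{lemma}
\label{lem:approx}
Assume (L1) or (L2).
There are $s'\in(0,s)$ and $f_0\in\calH^{\balpha}_\lambda$ such that, on $\calX_J$ and with $L=n^{1/(2s'+1)},$ we have $E_n(f_0,L)\geq L^{-s'}$ for all large $J.$
\end{lemma}

Appendix~\ref{sec:proof_approx} contains the proof.
In outline, we evaluate an ensemble on a coarse lattice of small clusters, each with $N$ points.
Leaves that contain a whole cluster contribute fewer than $N$ parameters to it.
A leaf of typical volume that is thin enough to cut clusters must be long, and so its parameters are shared among many clusters.
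The ensemble's values then lie on a fixed algebraic hypersurface, which a random H\"older function avoids.
Leaves of intermediate shape escape this dichotomy, but each does so at only one of many well-separated scales.

We use the following assumptions on the prior.
\begin{itemize}
\item[(P1)] The trees are finite. Given the trees and inner weights, the outer weights are independent $\mathcal{N}(0,\tau^2).$ Independently of the ensemble, $\sigma^2$ is inverse gamma with shape $a_\sigma$ and scale $b_\sigma.$
\item[(P2)] The trees are independent branching processes. A node at depth $d$ splits with probability $0.95(1+d)^{-2},$ or alternatively $\gamma^d$ for a fixed $\gamma\in(0,1/2).$ The splitting coordinate is uniform, and the cutpoint is uniform on the corresponding side of the node's box.
\item[(P3)] Inner weights are independent across leaves. Given a gamma-distributed $\rho_\ell,$ the $\bomega_{\ell,d}$ are independent $\mathcal{N}(0,\rho_\ell^{-1}I).$ The offsets are independent, uniform on $(0,2\pi)$ for the cosine and standard normal otherwise.
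\end{itemize}
Together these describe the ridgeBART prior with fixed hyperparameters and uniform decision rules.
The lower bounds use only (P1), so the prior on trees and inner weights may depend on $n$ and even on $f_0.$

\begin{lemma}
\label{lem:transfer}
Assume (P1), any of the four activations, and a sequence of grid designs with $n\to\infty.$
Let $L=L_n\leq n$ satisfy $L/\log^2n\to\infty$ and $E_n(f_0,L)^2\geq L/n.$ Then
\[
\E_0\Pi\left\{\lVert f-f_0\rVert_n\leq\sqrt{L/n}\,/\log n\;\middle\vert\;\by\right\}\longrightarrow0.
\]
\end{lemma}

Posterior lower bounds are commonly proved by comparing prior masses \citep{Castillo2008}.
The proof in Appendix~\ref{sec:proof_transfer} instead uses the conditional normality of the outer weights.
If many ridge functions are well determined by the data, the posterior variance is large.
If few are, the conditional mean is close to $\calF_L$ and the bias is large.
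Since $s'<s,$ the two lemmas immediately give our main result.

\begin{theorem}
\label{thm:lower}
Assume (L1) or (L2).
There are $\eta>0$ and $f_0\in\calH^{\balpha}_\lambda$ such that, on the designs $\calX_J$ and for every sequence of priors satisfying (P1),
\[
\E_0\Pi\left\{\lVert f-f_0\rVert_n\leq n^{\eta}\epsilon_n\mid\by\right\}\longrightarrow0\qquad\text{as }J\to\infty.
\]
\end{theorem}

This does not conflict with the theorem of \citet{Yee2024}, in which $D$ diverges.
It limits how far their assumption (A3) can be relaxed.
It also shows that the harmonic mean, which determines the rate, does not determine the required budget.
Indeed $N(\balpha)\geq\alpha_{\max},$ and when $p\geq2$ we can make $\alpha_{\max}$ arbitrarily large while holding $\bar\alpha$ fixed.

\subsection{Enough ridge functions}

For the converse, consider the following conditions on $\balpha$:
\begin{itemize}
\item[(U1)] $\varphi$ is a smooth activation and $MD\geq\min\{N(\balpha),2W(\balpha)\}.$
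\item[(U2)] $\varphi$ is the ReLU, $MD\geq2$ and $\alpha_{\max}\leq2.$
\item[(U3)] $\varphi$ is the cosine, $p=1$ and $\alpha\leq2MD.$
\end{itemize}

\begin{theorem}
\label{thm:upper}
Assume (P1)--(P3).
Let $f_0$ be piecewise H\"older, and suppose each $\balpha_r$ satisfies one of (U1)--(U3).
There is a constant $C$ such that, for any sequence of designs,
\[
\E_0\Pi\left\{\lVert f-f_0\rVert_n>C\epsilon_n(\log n)^{3/2}\mid\by\right\}\longrightarrow0.
\]
\end{theorem}

The proof, in Appendix~\ref{sec:proof_upper}, matches Taylor polynomials using bounded weights and then follows the prior mass and entropy scheme of \citet{Ghosal2007}.
The prior does not involve the smoothness.

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the least sufficient budget $MD$ for a smooth activation lies between $\lceil N/(p+2)\rceil$ and $\min\{N,2W\}.$
In the isotropic case, \eqref{eq:AH} and its exceptions show that the ratio of these numbers is at most four.
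The ratio tends to $2(p+2)/(p+1)$ as $\alpha\to\infty.$
For the ReLU with $MD\geq2,$ conditions (L2) and (U2) are complementary.

\subsection{Explicit limits on the rate}

With a fixed budget, even analytic functions cannot be learned at nearly the parametric rate.

\begin{theorem}
\label{thm:floor}
Assume (P1) and use the grids with $m_1=\cdots=m_p\to\infty.$ Suppose that either
\begin{itemize}
\item[(a)] $\varphi$ is the cosine, $p=1,$ $k=2MD,$ and $f_0$ is a non-zero multiple of $e^x$; or
\item[(b)] $\varphi$ is a smooth activation, $\binom{k+p}{p}>(p+2)MD,$ $2k+1>p,$ and $f_0$ is a polynomial of degree at most $k$ whose coefficients avoid a certain proper algebraic set.
\end{itemize}
Then, for some $c>0,$
\[
\E_0\Pi\left\{\lVert f-f_0\rVert_n\leq c\,n^{-k/(2k+1)}/\log n\mid\by\right\}\longrightarrow0.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof_floor}.
This radius is polynomially larger than the isotropic minimax rate whenever $\alpha>pk.$
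Under (P1)--(P3), part (a) matches Theorem~\ref{thm:upper}.
Univariate cosine ridgeBART is therefore nearly minimax exactly when $\alpha\leq2MD,$ and its rate at $e^x$ is $n^{-2MD/(4MD+1)}$ up to logarithms.

\section{Consequences for the default settings}
\label{sec:defaults}

Table~\ref{tab:defaults} evaluates our conditions at $M=50$ and $D=1.$
For example, take $p=5.$
When $\alpha=5,$ we have $N=126$ and $2W=42\leq50.$
When $\alpha>6,$ we have $N\geq462>7\times50.$
One ridge function per leaf thus suffices for high smoothness in low dimension, which supports the recommended settings in spatial problems.
Once $p\geq100,$ the smooth activations have the same threshold as the ReLU.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Activation & Dimension & Nearly minimax & Polynomially slower\\
\hline
cosine & $p=1$ & $\alpha\leq100$ & $\alpha>100$\\
smooth & $p=2$ & $\alpha\leq11$ & $\alpha>19$\\
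smooth & $p=5$ & $\alpha\leq5$ & $\alpha>6$\\
smooth & $p=10$ & $\alpha\leq3$ & $\alpha>4$\\
smooth & $16\leq p\leq24$ & $\alpha\leq3$ & $\alpha>3$\\
smooth & $p\geq100$ & $\alpha\leq2$ & $\alpha>2$\\
ReLU & any $p$ & $\alpha\leq2$ & $\alpha>2$\\
\hline
\end{tabular}
\caption{Worst-case behavior over isotropic classes on dyadic grids, under (P1)--(P3) with $MD=50.$}
\label{tab:defaults}
\end{table}

\section{Discussion}
\label{sec:discussion}

The number of ridge functions that ridgeBART needs depends on the number of Taylor coefficients and does not grow with the sample size.
Staggering the trees' partitions cannot bring it below the parameter count.

Several questions remain open.
First, our $\eta$ is exponentially small in the number of scales used in the proof, so Theorem~\ref{thm:lower} locates a threshold without measuring the practical loss just beyond it.
Second, we have not closed the constant-factor gap for smooth activations, which can be as large as $p+2$ for anisotropic classes.
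Third, our lower bounds use grids.
For the cosine, Lemma~\ref{lem:approx} needs some such structure, since one cosine can approximate arbitrary values at rationally independent points \citep[see][]{Yarotsky2023}.
A version for random designs would have to restrict the frequencies or use their prior.
Finally, we have not treated data-dependent hyperparameters or correlated outer weights.

\newpage
\appendix
\renewcommand{\theequation}{\thesection\arabic{equation}}
\renewcommand{\thelemma}{\thesection\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\section{Proofs}
\label{sec:proofs}

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line, and $n$ is always large.
For an integer $l\geq0,$ put $h_{l,j}=2^{-\lceil l/\alpha_j\rceil}$ and $H_l=\operatorname{diag}(h_{l,1},\ldots,h_{l,p}).$
Then $\calX_J=H_J\mathbb{Z}^p\cap[0,1)^p.$

The set $\calA$ is closed under decreasing a coordinate, so $\calP_{\calA}$ is translation invariant.
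Moreover, a member of $\calP_{\calA}$ is determined by its values on $\calA,$ because the basis $\prod_j\binom{x_j}{a_j},$ $\ba\in\calA,$ has a unit triangular evaluation matrix there.

We use two published facts.
\begin{itemize}
\item[(F1)] The image of a semialgebraic set under a semialgebraic map is semialgebraic and has no larger dimension. A semialgebraic subset of $\R^q$ of dimension below $q$ lies in the zero set of a non-zero polynomial \citep[Sections 2.2 and 2.8]{BCR1998}.
\item[(F2)] If $P$ has degree at most $d$ and $\max_{[-1,1]^q}\lvert P\rvert=1,$ then $\{\xi\in[-1,1]^q:\lvert P(\xi)\rvert\leq t\}$ has volume at most $C(q,d)\,t^{1/d}$ \citep{BG1973}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:approx}}
\label{sec:proof_approx}

Write $N=N(\balpha),$ $k=\lceil\alpha_{\max}\rceil$ and $\theta=\max_{\ba\in\calA}\langle\ba\rangle<1.$ Fix
\[
Q=(2p+2)KN+1,\qquad\delta=\frac{1}{16NQ^p},\qquad I=\frac K\delta,\qquad\Lambda=\frac{K(8Q+4pk+1)}{\delta},
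\]
and let $\calU=\{0,\ldots,Q-1\}^p.$

\textbf{(1) A polynomial constraint.}
Under (L1), let $V_1\subset\R^{\calA}$ consist of all sums of $K$ vectors of the form $(\beta\varphi(\bw^\top\ba+b))_{\ba\in\calA}.$
For the cosine, such a vector equals $(\operatorname{Re}(c\zeta^{\ba}))_{\ba}$ with $c\in\mathbb{C}$ and $\zeta$ in the $p$-torus.
For tanh and the sigmoid, it is a rational function of $\beta,e^b,e^{w_1},\ldots,e^{w_p}.$
By (F1), $V_1$ is semialgebraic of dimension at most $(p+2)K\leq N-1.$

Under (L2), let $V_1$ consist of the restrictions of affine functions to $\calA.$
This is a proper subspace, since $\calA$ contains $0,\bm{e}_j$ and $2\bm{e}_j$ for some $j.$

In both cases, let $V_2\subset\R^{\calU\times\calA}$ consist of the vectors
\[
\big(\beta\,\ind_Z(\bu,\ba)\,\varphi(\bv^\top\bu+\bw^\top\ba+b)\big)_{\bu,\ba},
\]
where $Z$ is any subset of $\calU\times\calA.$
There are finitely many such $Z.$
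By the same parametrizations, or directly for the ReLU, $V_2$ is semialgebraic of dimension at most $2p+2.$
Let $V$ be the Minkowski sum of the product $V_1^{\calU}$ and $KNQ^{p-1}$ copies of $V_2.$ Then
\[
\dim V\leq(N-1)Q^p+(2p+2)KNQ^{p-1}<NQ^p.
\]
Hence a non-zero polynomial $P,$ which does not depend on $n,$ vanishes on $V.$

\textbf{(2) Choosing the scales.}
Define increasing positive sequences $t_1,\ldots,t_I$ and $T_1,\ldots,T_I$ by
\[
T_i=\frac{2t_i}{1-\theta},\qquad t_{i+1}=\frac{2\alpha_{\max}T_i}{s},
\]
with $t_1$ so small that $T_I\leq\min\{1,s\}/2.$
Put $s'=s(1-t_1/2),$ $L=n^{1/(2s'+1)},$ and
\[
l_i=\lfloor(1-T_i)s\log_2L\rfloor,\qquad l_i'=\lfloor(1+t_i)s\log_2L\rfloor.
\]
Both $l_i$ and $l_i'-l_i$ diverge, so $kh_{l'_i,j}\leq h_{l_i,j}\to0.$
We also have $l_i'\leq J,$ because $s\log_2n=J+O(1)$ and $1+t_i<1+s\leq1+2s'.$
Finally,
\begin{equation}
\label{eq:signal}
2^{-(1-\theta)l_i-\theta l_i'}\geq L^{-s(1-2t_i+\theta t_i)}\geq L^{-s(1-t_1)}.
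\end{equation}
The \emph{stencil} at $\bx\in\calX_J$ and scale $i$ is the family of distinct points
\[
\calS_i(\bx)=\big(\bx+4H_{l_i}\bu+H_{l_i'}\ba\big)_{\bu\in\calU,\,\ba\in\calA}.
\]
The $N$ points sharing a value of $\bu$ form a \emph{cluster}.
The stencil lies in $\calX_J$ for all but a fraction $o(1)$ of the points $\bx.$

\textbf{(3) Every $g\in\calF_L$ obeys the constraint at some scale.}
We claim that for each $g\in\calF_L$ there is an $i\leq I$ such that
\begin{equation}
\label{eq:claim}
\calS_i(\bx)\subset\calX_J\ \text{ and }\ g\vert_{\calS_i(\bx)}\in V\quad\text{for at least }3n/4\text{ points }\bx\in\calX_J.
\end{equation}
Identify the box $B$ of each term with the design points it contains, and discard empty boxes.
Let $\len_j(B)$ be $h_{J,j}$ times the number of distinct $j$-th coordinates in $B.$
Then $\vol(B)=\prod_j\len_j(B)=\#B/n,$ and these volumes, one for each term, sum to at most $K.$
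At scale $i,$ call $B$
\begin{itemize}
\item \emph{long} if $\len_j(B)\geq\Lambda h_{l_i,j}$ for some $j$;
\item \emph{thick} if it is not long and $\len_j(B)\geq\Lambda h_{l_i',j}$ for all $j$;
\item \emph{bad} otherwise.
\end{itemize}
If $B$ is bad at two scales $i<i',$ then for some $j,$
\[
\vol(B)\leq\Lambda^p\det(H_{l_i})\,\frac{h_{l'_{i'},j}}{h_{l_i,j}}\leq CL^{-1+T_i}L^{-st_{i'}/\alpha_{\max}}\leq CL^{-1-T_1}.
\]
There are at most $L$ such boxes, so their total volume is at most $\delta.$
Every other box is bad at no more than one scale.
Consequently there is a scale $i$ at which the bad boxes have total volume at most $\delta+K/I=2\delta.$
Fix this scale and write $l=l_i$ and $l'=l_i'.$

Mark every point of a bad box.
In each long box $B,$ choose a direction $j$ in which it is long, and mark $\bz\in B$ if $\bz+4th_{l,j}\bm{e}_j\notin B$ for some integer $\lvert t\rvert\leq Q.$
This marks a fraction at most $8Q/\Lambda$ of $B.$
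In each thick box, mark $\bz$ if the set $\bz+H_{l'}\{-k,\ldots,k\}^p$ is not contained in $B.$
This marks a fraction at most $2pk/\Lambda.$

For the ReLU, also mark $\bz$ in a thick box if that term's affine function takes both positive and negative values on the same set.
Such a point satisfies $\lvert\bomega^\top\bz+b\rvert\leq pk\lvert\omega_j\rvert h_{l',j},$ where $j$ maximizes $\lvert\omega_j\rvert h_{l',j}$ and $\omega_j\neq0.$
On each line in direction $j,$ these points lie in an interval of length $2pkh_{l',j}.$
They therefore form a fraction at most $(2pk+1)/\Lambda$ of $B.$

By the choice of $\Lambda,$ at most $3\delta n$ points are marked.
At most $3\delta nNQ^p=3n/16$ stencils contain one.
So at least $3n/4$ stencils lie in $\calX_J$ and have no marked point.

Consider such a stencil.
It meets no bad box.
A thick box that meets a cluster contains it, and for the ReLU its term is affine on that cluster.
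Hence the thick terms sum to a member of $V_1$ on each cluster.
A long box that meets the stencil contains at least $Q$ of its points.
Each point lies in at most $K$ boxes, so at most $KNQ^{p-1}$ long boxes meet the stencil, and each contributes a member of $V_2.$
This proves \eqref{eq:claim}.

\textbf{(4) A random function violates the constraint at every scale.}
Let $\chi$ be infinitely differentiable, equal to one on $[0,2]^p$ and supported in $(-1,3)^p.$
Put $\psi_{\ba}(\bz)=\bz^{\ba}\chi(\bz).$
With independent coefficients $\xi_{l,\bv,\ba}$ uniform on $[-1,1],$ define
\[
f_0(\bx)=c_0\sum_{l\geq1}l^{-2}2^{-l}\sum_{\bv\in\mathbb{Z}^p}\sum_{\ba\in\calA}\xi_{l,\bv,\ba}\,\psi_{\ba}(H_l^{-1}\bx-\bv).
\]
The supports at each level have bounded overlap.
The $d$-th derivative of level $l$ in direction $j$ is thus $O(c_0l^{-2}h_{l,j}^{\alpha_j-d}).$
Using this for $d\leq\lfloor\alpha_j\rfloor+1$ shows that level $l$ has H\"older norm $O(c_0l^{-2}).$
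For a small $c_0>0,$ every realization therefore lies in $\calH_\lambda^{\balpha}.$

Fix $i$ and $\bx$ with $\calS_i(\bx)\subset\calX_J,$ and again write $l=l_i$ and $l'=l_i'.$
Let $H_l^{-1}\bx=\bv_0+\bz_0$ with $\bv_0\in\mathbb{Z}^p$ and $\bz_0\in[0,1)^p,$ and let $G=H_l^{-1}H_{l'}.$
Condition on all coefficients except $\xi=(\xi_{l,\bv_0+4\bu,\ba})_{\bu\in\calU,\ba\in\calA}.$
The cutoff indexed by $\bv_0+4\bu$ equals one on cluster $\bu$ and zero on the other clusters.
Hence $f_0\vert_{\calS_i(\bx)}=\bw_0+A\xi,$ where $\bw_0$ is fixed and $A$ is square and block diagonal.
Each block sends the coefficient vector of $q\in\calP_{\calA}$ to
\[
c_0l^{-2}2^{-l}\big(q(\bz_0+G\ba)\big)_{\ba\in\calA}.
\]
Translation by $\bz_0$ and evaluation on $\calA$ have uniformly bounded inverses on $\calP_{\calA}.$
Dilation by $G$ multiplies the coefficient of $\bz^{\ba}$ by $\prod_jG_{jj}^{a_j}\geq c2^{-(l'-l)\theta}.$
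By \eqref{eq:signal}, the least singular value of $A$ is at least $cL^{-s(1-t_1)}/\log^2n.$

Call $\bx$ \emph{close} at scale $i$ if $f_0\vert_{\calS_i(\bx)}$ is at distance less than $L^{-s(1-2t_1/3)}$ from $V.$
In that case $\xi$ is within $L^{-st_1/4}$ of a zero of $\tilde P=P(\bw_0+A\,\cdot),$ a non-zero polynomial of the same degree as $P.$
Normalize $\tilde P$ to have maximum modulus one on $[-1,1]^{NQ^p}.$
By equivalence of norms, its gradient is bounded on $[-2,2]^{NQ^p}$ by a constant depending only on the degree and dimension.
So $\lvert\tilde P(\xi)\rvert\leq CL^{-st_1/4},$ and by (F2) this has probability at most $CL^{-c}.$

By Markov's inequality, the probability that some scale has more than $n/4$ close points is at most $CL^{-c}.$
This is summable in $J.$
By the Borel--Cantelli lemma, we can fix a realization $f_0$ such that, for all large $J,$ every scale has at most $n/4$ close points.

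\textbf{(5) Conclusion.}
Given $g\in\calF_L,$ take the scale in \eqref{eq:claim}.
For at least $n/2$ stencils, the sum of $(f_0-g)^2$ over the stencil is at least $L^{-2s(1-2t_1/3)}.$
A design point lies in at most $NQ^p$ stencils of this scale, so
\[
\lVert f_0-g\rVert_n^2\geq(2NQ^p)^{-1}L^{-2s(1-2t_1/3)}\geq L^{-2s'}.
\]
This completes the proof. \qed

\subsection{Proofs of Lemma~\ref{lem:transfer} and Theorem~\ref{thm:lower}}
\label{sec:proof_transfer}

Identify functions with their vectors of values on the design.
With $S=L/\log^2n,$ we must show that the posterior probability of $\lvert f-f_0\rvert^2\leq S$ vanishes.

\textbf{(1) Controlling the noise.}
Consider all vectors $\phi=(\ind_B(\bx_i)\varphi(\bomega^\top\bx_i+b))_{i\leq n}$ with $\lvert\phi\rvert\leq1.$
They can be divided into $n^C$ groups of diameter at most $1/n$ in the maximum norm.
Indeed, there are at most $(n+1)^{2p}$ relevant boxes.
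For the cosine, $b$ matters only modulo $2\pi$ and $\omega_j$ only modulo $2\pi m_j,$ so we can discretize the parameters.
The other activations are monotone.
For them, the inequalities $\varphi(\bomega^\top\bx_i+b)\leq t/n,$ with $i\leq n$ and integer $\lvert t\rvert\leq n,$ are decided by an arrangement of $O(n^2)$ hyperplanes in $\R^{p+1}.$
This arrangement has at most $n^C$ faces.

A Gaussian union bound over one representative from each group shows that, with probability tending to one,
\begin{equation}
\label{eq:noise}
\big\lvert\lvert\varepsilon\rvert^2/n-1\big\rvert\leq n^{-1/4}\qquad\text{and}\qquad\sup_\phi\lvert\phi^\top\varepsilon\rvert\leq C\sqrt{\log n}.
\end{equation}
We work on this event.
Given the ensemble, $\sigma^2$ is inverse gamma with shape $a_\sigma+n/2$ and scale $b_\sigma+\lvert\by-f\rvert^2/2.$
If $\lvert f-f_0\rvert^2\leq S=o(n),$ this law concentrates at $\sigma_0^2,$ uniformly in $f.$
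We may therefore restrict attention to $\sigma^2\in[\sigma_0^2/2,2\sigma_0^2].$

\textbf{(2) The conditional posterior.}
Condition on such a $\sigma^2,$ the trees and the inner weights.
Then $f=\Phi\bbeta,$ where $\Phi$ has one column $\phi_t,$ supported on a leaf $B_t,$ for each ridge function.
The columns fall into $K$ families, indexed by the tree and by $d,$ and within a family the leaves are disjoint.
By (P1), the conditional posterior of $f-f_0$ is $\mathcal{N}(\mu,\Sigma),$ where $\mu=\Phi\hat{\bbeta}-f_0$ and
\begin{equation}
\label{eq:normal}
\hat{\bbeta}=\frac{\tau^2}{\sigma^2}\Phi^\top(\sigma_0\varepsilon-\mu),\qquad\Sigma=\sigma^2\Phi\Phi^\top\Big(\Phi\Phi^\top+\frac{\sigma^2}{\tau^2}I_n\Big)^{-1}.
\end{equation}
The first identity is the normal equation for the conditional mean $\hat{\bbeta}.$
Since $0\preceq\Sigma\preceq\sigma^2I_n$ and $\log(1+t)\geq t/2$ on $[0,1],$ the conditional expectation of $\exp\{-\lvert f-f_0\rvert^2/(2\sigma^2)\}$ is
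\[
\det(I_n+\Sigma/\sigma^2)^{-1/2}\exp\Big\{-\tfrac12\mu^\top(\sigma^2I_n+\Sigma)^{-1}\mu\Big\}\leq\exp\Big\{-\frac{\tr\Sigma+\lvert\mu\rvert^2}{4\sigma^2}\Big\}.
\]
If $\tr\Sigma+\lvert\mu\rvert^2>3S,$ Markov's inequality bounds the conditional probability of $\lvert f-f_0\rvert^2\leq S$ by $e^{-S/(8\sigma_0^2)}\to0.$
It remains to rule out the other case.

\textbf{(3) Bias and variance cannot both be small.}
Suppose that $\tr\Sigma+\lvert\mu\rvert^2\leq3S.$
The matrix $\Phi\Phi^\top$ dominates the sum of $\phi_t\phi_t^\top$ over any one family.
The non-zero eigenvalues of that sum are the non-zero values of $\lvert\phi_t\rvert^2.$
By monotonicity of eigenvalues and \eqref{eq:normal},
\begin{equation}
\label{eq:df}
\sum_t\min\{1,\lvert\phi_t\rvert^2\}\leq C\tr\Sigma\leq CS.
\end{equation}
So $g=\sum_{\lvert\phi_t\rvert>1}\hat\beta_t\phi_t$ has at most $CS\leq L$ terms and belongs to $\calF_L.$

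When $\lvert\phi_t\rvert\leq1,$ Equations~\eqref{eq:noise} and \eqref{eq:normal} give $\lvert\hat\beta_t\rvert\leq C(\sqrt{\log n}+\lvert\mu\ind_{B_t}\rvert).$
Each design point lies in $K$ of the $B_t.$
By the Cauchy--Schwarz inequality and \eqref{eq:df},
\[
\lvert\Phi\hat{\bbeta}-g\rvert^2\leq K\sum_{\lvert\phi_t\rvert\leq1}\hat\beta_t^2\lvert\phi_t\rvert^2\leq C(S\log n+\lvert\mu\rvert^2).
\]
Thus $\lvert g-f_0\rvert^2\leq CS\log n<L,$ which contradicts $E_n(f_0,L)^2\geq L/n.$
This proves Lemma~\ref{lem:transfer}.

For Theorem~\ref{thm:lower}, take $f_0$ and $L$ from Lemma~\ref{lem:approx}, and note that $L^{-2s'}=L/n.$
Any $0<\eta<s/(2s+1)-s'/(2s'+1)$ will do. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof_upper}

A \emph{level-$l$ cell} is a box $H_l(\bv+[0,1]^p)\subset[0,1]^p$ with $\bv\in\mathbb{Z}^p.$

\begin{lemma}[Local approximation with bounded weights]
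\label{lem:local}
Suppose that $\balpha$ satisfies one of (U1)--(U3) and $f_0\in\calH_\lambda^{\balpha}.$
On each level-$l$ cell $B,$ some sum of $K$ ridge functions with weights bounded by $C$ approximates $f_0$ uniformly to within $C(l+1)2^{-l}.$
The constant does not depend on $l$ or $B.$
\end{lemma}

\begin{proof}
\textbf{(1) Polynomial approximation.}
Let $B_0\supset\cdots\supset B_l=B$ be the nested cells of levels $0,\ldots,l,$ and let $\bx_B$ be a corner of $B.$
Let $P_i$ be the tensor-product interpolant of $f_0$ at equispaced nodes of $B_i,$ of degree $\lfloor\alpha_j\rfloor$ in $x_j.$
Interpolation in direction $j$ has bounded norm and, by Taylor's theorem, error $O(h_{i,j}^{\alpha_j}).$
Telescoping over $j$ gives $\lvert f_0-P_i\rvert\leq C2^{-i}$ on $B_i.$

Write $P_i=\sum_{\ba}c_{i,\ba}(\bx-\bx_B)^{\ba}.$
After rescaling $B_i$ to the unit cube, equivalence of norms gives $\lvert c_{0,\ba}\rvert\leq C$ and $\lvert c_{i,\ba}-c_{i-1,\ba}\rvert\leq C2^{i(\langle\ba\rangle-1)}.$
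So $\lvert c_{l,\ba}\rvert\leq C$ for $\ba\in\calA,$ and $\lvert c_{l,\ba}\rvert\leq C(l+1)2^{l(\langle\ba\rangle-1)}$ otherwise.
On $B$ we have $\lvert(\bx-\bx_B)^{\ba}\rvert\leq2^{-l\langle\ba\rangle}.$
Hence $q=\sum_{\ba\in\calA}c_{l,\ba}(\bx-\bx_B)^{\ba}$ has bounded coefficients and is within $C(l+1)2^{-l}$ of $f_0$ on $B.$

\textbf{(2) Matching the coefficients.}
Under (U2), $q$ is affine and equals $\varphi(q+C)-\varphi(C)$ on the cube.
In the other cases, it suffices to find a network with bounded weights whose Taylor coefficients at $\bx_B$ equal $c_{l,\ba}$ for $\ba\in\calA.$
Expanding such a network to degree $\lceil\alpha_{\max}\rceil$ shows that it is within $C2^{-l}$ of $q$ on $B.$

Under (U3), use the span of $\cos(j(x-x_B))$ and $\sin(j(x-x_B))$ for $1\leq j\leq K.$
These $2K$ functions have non-zero Wronskian, and each frequency uses one ridge function.

Under (U1), choose $b_0$ at which no derivative of $\varphi$ of order at most $\lceil\alpha_{\max}\rceil$ vanishes.
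This is possible because $\varphi$ is analytic and not a polynomial.
The coefficient of $(\bx-\bx_B)^{\ba}$ in $\sum_i\beta_i\varphi(\bomega_i^\top(\bx-\bx_B)+b_0)$ is a fixed non-zero multiple of $\sum_i\beta_i\bomega_i^{\ba}.$
We must therefore write each vector in a bounded subset of $\R^{\calA}$ as
\[
F(\bbeta,\bomega)=\Big(\sum_i\beta_i\bomega_i^{\ba}\Big)_{\ba\in\calA}
\]
with bounded weights.
The vectors $(\bw^{\ba})_{\ba\in\calA},$ $\bw\in\R^p,$ span $\R^{\calA},$ so $N$ fixed frequencies suffice.

Alternatively, let $\bomega^*$ list the $W$ points from the definition of $W(\balpha),$ and let $\bbeta^*=(1,\ldots,1).$
A functional annihilating the range of the derivative of $F$ at $(\bbeta^*,\bomega^*)$ corresponds to a member of $\calP_{\calA}$ that vanishes with its gradient at these points.
The derivative is thus surjective.
As $(\bbeta,\bomega)$ ranges over a bounded neighborhood, $F(\bbeta,\bomega)-F(\bbeta^*,\bomega^*)$ covers a ball about zero.
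Multiplying the outer weights by a constant gives the required representation with $2W$ terms.
Unused ridge functions receive zero weights.
\end{proof}

We now prove the theorem.
Put $S=n\epsilon_n^2\log^2n,$ and choose $l$ with $2^{-l}\asymp\epsilon_n.$
Write $u=f-f_0\in\R^n$ and $\Delta(f)=\lvert u\rvert^2-2\sigma_0u^\top\varepsilon.$

\textbf{(1) Prior mass.}
By extending their faces, we may assume that the $\Psi_r$ form a product partition.
Rescale each to the unit cube and divide it into the level-$l$ cells for $\balpha_r.$
The result is a tree partition with $O(n\epsilon_n^2)$ leaves, depth $O(\log n)$ and sides at least $c/n.$
Give all $M$ trees this partition, and share out the $K$ ridge functions of Lemma~\ref{lem:local} among them in each cell.

Within $n^{-C_0}$ of each cutpoint, choose an open interval of length $n^{-C_0}/(n+1)$ that contains no design coordinate in that direction.
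Let $\calB$ be the set of ensembles with the same tree shapes and splitting coordinates, cutpoints in these intervals, and weights within $1/n$ of their targets.
Cosine offsets are taken modulo $2\pi.$
All trees in $\calB$ assign the design points to leaves in the same way.

The function $f_0$ is H\"older continuous on the whole cube, and the local networks are uniformly Lipschitz.
For large $C_0,$ moving the cutpoints therefore adds only $O(1/n)$ to the error bound.
So there is a fixed vector $u_0$ with $\lvert u_0\rvert^2\leq CS$ such that $\lvert u-u_0\rvert\leq Cn^{-1/2}$ on $\calB.$
By (P2) and (P3), the requirement at each node has conditional probability at least $n^{-C}.$
Hence $\Pi(\calB)\geq e^{-CS}.$

With probability tending to one, $n/2\leq\lvert\varepsilon\rvert^2\leq2n$ and $\lvert u_0^\top\varepsilon\rvert\leq S.$
On this event, $\Delta\leq CS$ on $\calB.$
Restricting also to $\sigma^2\in[\sigma_0^2,\sigma_0^2+1/n]$ shows that the prior integral of the likelihood ratio is at least $e^{-C_1S}.$

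\textbf{(2) A sieve.}
Let $\vartheta_\ell\in\R^{D(p+2)}$ collect the weights in leaf $\ell.$
Put $\kappa_\ell=\lceil\log(e+\lvert\vartheta_\ell\rvert)\rceil,$ and let $\kappa$ be the sum over all leaves of all trees.
Below the root, each tree is dominated by a subcritical binary branching process, so the number of leaves has an exponential moment.
Given the trees, the $\kappa_\ell$ are i.i.d.
They also have an exponential moment, because the weights have at worst Student-$t$ tails.
It follows that $e^{t\kappa}$ has finite prior mean for some $t>0.$
The likelihood ratio has mean one, so on the event above, the expected posterior mass of $\{\kappa>C_2S\}$ is at most $Ce^{C_1S-tC_2S}.$
This vanishes for large $C_2.$

On $\{\kappa\leq C_2S\},$ there are at most $e^{CS\log n}$ choices for the tree shapes, the assignment of design points and the integers $\kappa_\ell.$
A leaf's output is $Ce^{\kappa_\ell}$-Lipschitz in $\vartheta_\ell$ on $\{\lvert\vartheta_\ell\rvert\leq e^{\kappa_\ell}\}.$
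Its possible outputs are thus covered to accuracy $1/(Mn)$ by $(Cne^{2\kappa_\ell})^{D(p+2)}$ functions.
The sieve therefore has a $1/n$-net of size $e^{CS\log n}$ in the maximum norm on the design.
By a Gaussian union bound, with probability tending to one,
\[
\lvert u^\top\varepsilon\rvert\leq C\sqrt{S\log n}\,(\lvert u\rvert+1)\quad\text{throughout the sieve.}
\]

\textbf{(3) Conclusion.}
After integrating out $\sigma^2,$ the posterior density of the ensemble with respect to its prior is proportional to
\[
\Big(1+\frac{\Delta(f)}{2b_\sigma+\sigma_0^2\lvert\varepsilon\rvert^2}\Big)^{-n/2-a_\sigma}.
\]
The integral of this expression over $\calB$ is at least $e^{-CS}.$
On the part of the sieve where $\lvert u\rvert^2>C_3S\log n,$ we have $\Delta\geq\lvert u\rvert^2/2$ for large $C_3.$
Since $S\log n=o(n),$ the expression is at most $e^{-cS\log n}$ there.
The posterior mass of that part vanishes, which proves the theorem. \qed

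\subsection{Proof of Theorem~\ref{thm:floor}}
\label{sec:proof_floor}

Let $m=n^{1/p}$ and $L=c_1n^{1/(2k+1)},$ so that $L=o(m).$
It suffices to show that $E_n(f_0,L)\geq cL^{-k}$ with $c$ independent of $c_1.$
Lemma~\ref{lem:transfer} then applies for small $c_1.$

Let $\calA$ be the set of multi-indices with $\lVert\ba\rVert_1\leq k,$ and take $g\in\calF_L.$
Choose a multiple $h$ of $1/m$ with $c_2/(2L)\leq h\leq c_2/L.$
Call $\bx$ \emph{uncut} if the cluster $\bx+h\calA$ lies in the design and every box of $g$ either contains it or misses it.
A box that cuts a cluster contains one of its points within $kh$ of a face.
So all but a fraction $CLh\leq Cc_2$ of the design points are uncut.
On an uncut cluster, $g$ is a sum of $K$ ridge functions.
We show that, for all uncut $\bx$ in a fixed cube, $\lvert f_0-g\rvert\geq ch^k$ somewhere on the cluster.
Taking $c_2$ small and summing over $\bx$ then gives the bound on $E_n.$

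\textbf{Part (a).}
Let $\mathsf{T}$ be the shift by $h,$ and let $\omega_1,\ldots,\omega_K$ be the frequencies of $g$ on the cluster.
Prony's operator $\prod_{i=1}^K(\mathsf{T}^2-2\cos(\omega_ih)\mathsf{T}+1)$ annihilates $g$ there, and the absolute values of its coefficients sum to at most $4^K.$
It multiplies $e^x$ by
\[
\prod_{i=1}^K\big(e^{2h}-2\cos(\omega_ih)e^h+1\big)\geq(e^h-1)^{2K}\geq h^k.
\]
The claim follows at every uncut point.

\textbf{Part (b).}
As in Step (1) of Appendix~\ref{sec:proof_approx}, a non-zero polynomial $P$ vanishes on $V_1.$
For $\xi\in\R^{\calA},$ let $q_\xi(\bz)=\sum_{\ba}\xi_{\ba}\bz^{\ba}.$
Expanding in powers of $h$ gives
\[
P\big((q_\xi(h\ba))_{\ba\in\calA}\big)=h^w\big(P_0(\xi)+O(h)\big)
\]
uniformly for bounded $\xi,$ with an integer $w\geq0$ and a non-zero polynomial $P_0.$
The excluded algebraic set is the zero set of $P_0.$

Write $f_0(\bx+\bz)=q_{\xi(\bx)}(\bz),$ so that $P_0(\xi(0))\neq0.$
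By continuity, there is $\zeta\in(0,1)$ such that $\lvert P_0(\xi)\rvert\geq\zeta$ whenever $\bx\in[0,\zeta]^p$ and $\lvert\xi-\xi(\bx)\rvert\leq\zeta.$
For an uncut $\bx$ in this cube, define $\xi$ by $q_\xi(h\ba)=g(\bx+h\ba)$ for $\ba\in\calA.$
These values lie in $V_1,$ so for small $h$ we must have $\lvert\xi-\xi(\bx)\rvert>\zeta.$
On the other hand, interpolation on $\calA$ gives
\[
\lvert\xi-\xi(\bx)\rvert\leq Ch^{-k}\max_{\ba\in\calA}\lvert(f_0-g)(\bx+h\ba)\rvert.
\]
This proves the claim and the theorem. \qed

\end{document}
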